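# How Often Must a Sequential Coreset Be Rebuilt under Nesterov Acceleration?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential coreset replaces a large dataset by a small weighted subset that is accurate in a ball of radius $R$. The data must be read again whenever the optimizer leaves that ball. We ask how often this happens when the optimizer is Nesterov's accelerated method or FISTA. For convex problems in $\mathbb R^d$ started within distance $\rho R$ of a minimizer, we show that the worst-case number of rebuilds in $T$ iterations is

$$\min\Big\{\rho\log T,\ \ \rho\sqrt{d\log T},\ \ d\rho^2\Big\},$$

up to factors polylogarithmic in $\rho$ alone. The upper bound always holds. The lower bound holds for large $\rho$, $T\ge\rho^2$ and $d\ge C\log^3\rho$. In particular, even an infinite run needs only $O(d\rho^2)$ rebuilds, which makes the recently proved convergence of the FISTA iterates quantitative. On the other hand, in high dimension the accelerated method can need more rebuilds than plain gradient descent to reach the same accuracy. The upper bound and the accelerated rate both persist when the gradients come from sufficiently accurate coresets.

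## 1 Introduction

A *coreset* is a small weighted subset of the data on which an objective can be evaluated approximately. We consider regularized *empirical risk minimization*,

$$F(x)=f(x)+g(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where $f_i$ is the loss of the $i$-th data item and $g$ is a regularizer.

Coresets that are accurate on all of $\mathbb R^d$ can be very large. Huang, Huang, Liu, Freris and Ding [1] therefore proposed *sequential coresets*. A coreset is built for a ball around an *anchor*, and a *host* algorithm runs on it. When the host reaches the boundary, its position becomes the next anchor. Each rebuild reads all $n$ items. The analysis in [1] bounds the cost of one rebuild, but not the number of rebuilds.

The method is motivated by a *locality property*: a bounded learning rate should keep the trajectory in each ball for many iterations. For a host with momentum, this intuition is doubtful. Nesterov's method [2] need not decrease the objective or the distance to a minimizer. Its iterates were shown to converge only in 2025 [5, 6], and its continuous-time model can have infinite length already in the plane [4]. This leads to our question:

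> *How many anchors does an accelerated host need? Is the number bounded independently of the objective and of the running time?*

### 1.1 Our Contributions

Let $D$ bound the initial distance to a minimizer, and let $\rho=D/R$.

- **An upper bound with three regimes (Theorem 1).** Up to a factor $O(\log\rho)$, the number of anchors is at most $\min\{\rho\log T,\rho\sqrt{d\log T},d\rho^2\}$. The key fact is that the past trajectory has bounded variation along every chord of the future trajectory.

- **A matching lower bound (Theorem 2).** All three regimes occur, and no factor depending on $d$ or $T$ is lost. We show that Nesterov's method can be steered along any equilateral polygon with increasing chords, at the cost of a constant factor in the iteration count per edge.

- **The price of momentum (Corollary 1).** In high dimension, reaching accuracy $\delta$ takes $\Theta(\rho\log(1/\delta))$ anchors with acceleration in the worst case. Without acceleration, $O(\rho\sqrt{\log(1/\delta)})$ suffice.

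- **A guarantee for the whole framework (Theorem 3).** The upper bound and the $O(1/T^2)$ rate hold for a host that runs on changing coresets and keeps its momentum. The coresets only need to preserve function values.

### 1.2 Related Works

**Accelerated methods.** Nesterov's method and its proximal version FISTA [3] have error $O(1/T^2)$. Chambolle and Dossal [8] proved convergence of the iterates under stronger damping. The standard momentum was settled by Jang and Ryu [5] and by Boţ, Fadili and Nguyen [6]. Their argument subtracts the energies associated with two minimizers, and it gives no bound on the number of large moves. Our Lemma 1 builds on this idea, using two future iterates instead. In infinite dimension, convergence can fail to be strong [7]. To our knowledge, no bound on the number of large moves that depends only on $d$ and $\rho$ was known for these methods.

**Geometry of trajectories.** The lengths of unaccelerated trajectories are studied through self-contracted curves [9, 10, 11]. For example, [11] proves the bound $2^{O(d\log d)}D$ for gradient descent. Accelerated trajectories are generally not self-contracted. Nor are they Fejér monotone, as the quantitative convergence results of [13] require. Counting large moves is a familiar substitute for a convergence rate in ergodic theory [14].

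Our hard instances use curves with increasing chords [20], the helices of von Neumann and Schoenberg [18], and Baillon's idea of turning into new coordinates [19]. The realization of curves as unaccelerated gradient flows is treated in [12].

**Coresets.** Besides [1], local sampling was studied by Raj, Musco and Mackey [15]. Accelerated methods accumulate general oracle errors [16]. Theorem 3 limits this effect by using the fact that a coreset stays fixed between rebuilds.

## 2 Preliminaries

We write $\mathbb B(x,r)$ for a closed Euclidean ball and $\log$ for the logarithm to base 2. All implicit constants are absolute.

**Assumption 1.** Each $f_i$ is nonnegative and convex, with an $L$-Lipschitz gradient. The function $g:\mathbb R^d\to[0,\infty)$ is convex. The objective has a minimizer $x^*$ with $\|x_0-x^*\|\le D$. We put $F^*=F(x^*)$ and assume $\rho=D/R\ge2$ and $T\ge2$.

**The host.** Fix $0<\eta\le1/L$. Let $t_0=1$, and let $t_{k+1}>0$ solve $t_{k+1}^2-t_{k+1}=t_k^2$. Starting from $z_0=x_0$, FISTA computes

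$$y_k=x_k+\frac{z_k-x_k}{t_k},\qquad x_{k+1}=\operatorname{prox}_{\eta g}\big(y_k-\eta\nabla f(y_k)\big),\qquad z_{k+1}=z_k+t_k(x_{k+1}-y_k). \tag{2}$$

For $g=0$ this is Nesterov's method. We have $(k+2)/2\le t_k\le k+1$ and $t_k\le t_{k+1}\le2t_k$. Put $a_k=\eta t_k$ and $A_m=\sum_{k<m}a_k$, so that $A_m=\eta t_{m-1}^2$ for $m\ge1$. Then

$$x_{k+1}=x_k+\frac{z_{k+1}-x_k}{t_k},\qquad\text{equivalently}\qquad A_mx_m=\sum_{k<m}a_kz_{k+1}. \tag{3}$$

**Definition 1 (Local $\epsilon$-coreset [1]).** A local $\epsilon$-coreset on a ball is a weighted average $\tilde f$ of some of the $f_i$ with $|\tilde f-f|\le\epsilon f$ on that ball. We take the weights to be nonnegative, as they are in the construction of [1].

The host reads the data at the points $y_k$, so these points determine the anchors.

**Definition 2 (Anchors and moves).** The initial anchor is $y_0$. Whenever $y_k$ is at distance at least $R$ from the current anchor, it becomes the new anchor. We write $N(T)$ for the number of new anchors among $y_1,\dots,y_T$.

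An *$r$-move* of a sequence is an index interval whose two endpoint terms are at distance at least $r$. Intervals are *non-overlapping* if their interiors are disjoint.

## 3 Counting the Anchors

We prove the upper bound in Section 3.1 and state the lower bound in Section 3.2. In Section 3.3 we compare the result with plain gradient descent.

### 3.1 Theoretical Analysis

**Theorem 1.** *Under Assumption 1, the host (2) satisfies*

$$N(T)=O\Big(\min\Big\{\rho\log T,\ \ \rho\sqrt{d\log T}\,\log\rho,\ \ d\rho^2\Big\}\Big). \tag{4}$$

*Moreover, let $0<r\le D$. The infinite sequence $(x_k)$ has at most $24dD^2/r^2$ non-overlapping $r$-moves. For every unit vector $e$, the sequence $\langle x_k,e\rangle$ has at most $24D^2/r^2$.*

**Remark 1.** Among any $\lfloor24dD^2/r^2\rfloor+1$ non-overlapping time windows, however long, there is therefore one in which the iterates have diameter less than $r$. This is a uniform rate of metastability, and it implies that the iterates converge. The proof of the last statement does not use the dimension, so it also recovers weak convergence in Hilbert space.

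We first isolate the property of the run that the proof needs. Call a run *$\Delta$-regular* if $z_0,\dots,z_T\in\mathbb B(x^*,\Delta)$ and

$$\sum_{k<m}\big|\langle z_{k+1}-z_k,\ x_p-x_q\rangle\big|\le6\Delta^2\qquad\text{whenever } m\le p,q\le T. \tag{5}$$

By (2) and (3), all $x_k$ and $y_k$ with $k\le T$ then lie in the same ball.

**Lemma 1.** *The run (2) is $D$-regular, and $A_m(F(x_m)-F^*)\le D^2/2$ for all $m$.*

*Proof.* Write $(y_k-x_{k+1})/\eta=\nabla f(y_k)+\xi_k$ with $\xi_k\in\partial g(x_{k+1})$. Define the affine function

$$\ell_k(u)=f(y_k)+\langle\nabla f(y_k),u-y_k\rangle+g(x_{k+1})+\langle\xi_k,u-x_{k+1}\rangle.$$

Convexity, (2) and smoothness give, respectively,

$$\ell_k\le F,\qquad a_k\nabla\ell_k=z_k-z_{k+1},\qquad F(x_{k+1})\le\ell_k(x_{k+1})+\frac{\|x_{k+1}-y_k\|^2}{2\eta}. \tag{6}$$

Multiply the last inequality by $A_{k+1}$ and use (3). This gives the standard estimate, valid for every $u$:

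$$\begin{aligned}A_{k+1}F(x_{k+1})&\le A_kF(x_k)+a_k\ell_k(z_{k+1})+\tfrac12\|z_{k+1}-z_k\|^2\\&=A_kF(x_k)+a_k\ell_k(u)+\tfrac12\|z_k-u\|^2-\tfrac12\|z_{k+1}-u\|^2.\end{aligned} \tag{7}$$

Summing over $k<m$, we obtain

$$A_m(F(x_m)-F^*)+\tfrac12\|z_m-u\|^2\le\tfrac12\|x_0-u\|^2+\sum_{k<m}a_k(\ell_k(u)-F^*). \tag{8}$$

The choice $u=x^*$ proves the rate and $\|z_m-x^*\|\le D$.

Now take $u=x_p$ with $p\ge m$. By (8), the sum on its right side is at least $-2D^2$. Its positive terms add up to at most $A_m(F(x_p)-F^*)\le D^2/2$. Hence

$$\sum_{k<m}a_k|\ell_k(x_p)-F^*|\le3D^2.$$

The same holds for $x_q$. Since $\langle z_{k+1}-z_k,x_p-x_q\rangle=a_k(\ell_k(x_q)-\ell_k(x_p))$, inequality (5) follows. $\square$

Next we put the trajectory on a logarithmic time scale. Let $\tau_m=\sum_{k<m}1/t_k$ and $\Lambda=\tau_T$, so that $1\le\Lambda\le2\ln(T+1)$. Let $X:[0,\Lambda]\to\mathbb R^d$ be the piecewise linear curve with $X(\tau_m)=x_m$. By (3), its velocity on $(\tau_k,\tau_{k+1})$ is $z_{k+1}-x_k$. In a $\Delta$-regular run, its speed is at most $2\Delta$.

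**Lemma 2.** *In a $\Delta$-regular run, let $\sigma\le\tau,\tau'\le\Lambda$ and $w=X(\tau)-X(\tau')$. On $(0,\sigma)$, the total variation of $\langle X,w\rangle$ is at most $10\Delta^2$, and that of $\langle X',w\rangle$ is at most $20\Delta^2$.*

*Proof.* We may assume $\tau_m\le\sigma<\tau_{m+1}$ with $m<T$. The vector $w$ is a convex combination of differences $x_p-x_q$ with $p,q\ge m$. Apply (5), and bound the extra term $k=m$ by $4\Delta^2$. This gives

$$\sum_{k\le m}|\langle z_{k+1}-z_k,w\rangle|\le10\Delta^2.$$

Since $x_{k+1}$ lies between $x_k$ and $z_{k+1}$,

$$|\langle x_{k+1}-x_k,w\rangle|+|\langle z_{k+1}-x_{k+1},w\rangle|=|\langle z_{k+1}-x_k,w\rangle|\le|\langle z_{k+1}-z_k,w\rangle|+|\langle z_k-x_k,w\rangle|.$$

Sum over $k\le m$ and use $z_0=x_0$. We get $\sum_{k\le m}|\langle x_{k+1}-x_k,w\rangle|\le10\Delta^2$, which proves the first claim. The second follows because the jump of $X'$ at $\tau_k$ is $(z_{k+1}-z_k)-(x_k-x_{k-1})$. $\square$

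The dimension enters only through the following form of the trace bound on the rank of a matrix (compare [17]).

**Lemma 3.** *Suppose $v_1,\dots,v_K\in\mathbb R^d$ satisfy $\|v_j\|^2+2\sum_{i<j}|\langle v_i,v_j\rangle|\le\Gamma$ for every $j$. Then, for every unit vector $e$,*

$$\sum_j\|v_j\|\le\sqrt{dK\Gamma},\qquad\sum_j|\langle v_j,e\rangle|\le\sqrt{K\Gamma}.$$

*Proof.* We have $\sum_{i,j}|\langle v_i,v_j\rangle|\le K\Gamma$. Thus $\|\sum_j\pm v_j\|^2\le K\Gamma$ for every choice of signs, which gives the second inequality. For the first, discard zero vectors and let $S=\sum_jv_jv_j^{\mathsf T}/\|v_j\|$. Then

$$\Big(\sum_j\|v_j\|\Big)^2=(\operatorname{tr}S)^2\le d\operatorname{tr}(S^2)=d\sum_{i,j}\frac{\langle v_i,v_j\rangle^2}{\|v_i\|\|v_j\|}\le dK\Gamma.\qquad\square$$

**Lemma 4.** *In a $\Delta$-regular run, suppose $x_0,\dots,x_T$ has $K$ non-overlapping $r$-moves, where $r\le\Delta$. Then*

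$$K\le\frac{2\Delta\Lambda}{r},\qquad K=O\Big(\frac\Delta r\sqrt{d\Lambda}\,\log\frac{2\Delta}r\Big),\qquad K\le\frac{24d\Delta^2}{r^2}.$$

*If they are $r$-moves of $\langle x_k,e\rangle$ for a unit vector $e$, then $K\le24\Delta^2/r^2$.*

*Proof.* The first bound follows from the speed of $X$.

By Lemma 2, the increments of $X$ over any non-overlapping intervals, listed in time order, satisfy Lemma 3 with $\Gamma=4\Delta^2+20\Delta^2=24\Delta^2$. Hence $Kr\le\Delta\sqrt{24dK}$, and $Kr\le\Delta\sqrt{24K}$ in the scalar case. This proves the last two bounds.

For the middle bound, let $n_0=\lceil\Lambda\rceil$. Divide $[0,\Lambda]$ into $n_02^l$ equal cells, and let $\operatorname{len}_l$ be the length of the corresponding polygon inscribed in $X$. The preceding paragraph gives $\operatorname{len}_0\le\Delta\sqrt{24dn_0}$.

Fix $l\ge1$. Let $v_j$ and $v_j'$ be the increments of $X$ over the two halves of the $j$-th cell of level $l-1$, and put $q_j=v_j'-v_j$. Since $\|v_j\|+\|v_j'\|\le\|v_j+v_j'\|+\|q_j\|$, we have

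$$\operatorname{len}_l\le\operatorname{len}_{l-1}+\sum_j\|q_j\|.$$

The two halves have the same duration, which is at most $2^{-l}$. So $|\langle q_i,w\rangle|$ is at most $2^{-l}$ times the variation of $\langle X',w\rangle$ inside the $i$-th cell. Apply Lemma 2 with $\sigma$ the left end of the $j$-th cell, once for $w=v_j$ and once for $w=v_j'$. This yields

$$\sum_{i<j}|\langle q_i,q_j\rangle|\le40\cdot2^{-l}\Delta^2.$$

Also $\|q_j\|^2\le(4\cdot2^{-l}\Delta)^2\le8\cdot2^{-l}\Delta^2$. Lemma 3 therefore applies to the $n_02^{l-1}$ vectors $q_j$ with $\Gamma=88\cdot2^{-l}\Delta^2$. It gives $\sum_j\|q_j\|\le\Delta\sqrt{44dn_0}$, independently of $l$. Consequently,

$$\operatorname{len}_l\le(l+1)\Delta\sqrt{44dn_0}.$$

Take $l=\lceil\log(8\Delta/r)\rceil$, so that $X$ travels at most $r/4$ in each cell. Shrinking an $r$-move inward to the nearest grid points leaves a displacement of at least $r/2$. Thus $Kr/2\le\operatorname{len}_l$. $\square$

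*Proof of Theorem 1.* The statements about $(x_k)$ follow from Lemmas 1 and 4, since $T$ is arbitrary.

Consecutive anchors define non-overlapping $R$-moves of $(y_k)$. In a $\Delta$-regular run, $\|y_k-x_k\|\le2\Delta/t_k\le R/4$ for $k\ge16\Delta/R$. So all but at most $16\Delta/R+1$ of these intervals are $(R/2)$-moves of $(x_k)$. Lemma 4 with $\Delta=D$ now gives (4). $\square$

### 3.2 Tightness

All three terms in (4) are needed, even without a regularizer.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $L,D>0$, $\rho\ge C$, $T\ge\rho^2$, $\eta=1/L$ and $g=0$.*

*(i) If $d'=d/\log^3\rho\ge C$, then some instance satisfying Assumption 1 has*

$$N(T)\ge c\,\min\Big\{\rho\log T,\ \ \rho\sqrt{d'\log T},\ \ d'\rho^2\Big\}.$$

*(ii) If $d\ge\log T$, then some such instance has an index $m\le T$ with $N(m)\ge c\rho\log T$ and $F(x_k)-F^*\ge cLD^2/T^2$ for all $k\le m$.*

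The proof is in Appendix A. We construct a polygon with vertices on the unit sphere, made of $E$ blocks of $M$ edges each. Every edge has length $\Omega(1/\sqrt M)$, and every block uses only $O(\log^3M)$ new coordinates. We then construct a smooth convex function on which $z_k$ follows this polygon exactly, in $\rho\,2^{O(EM)}$ iterations. The run needs $\Omega(\rho E\sqrt M)$ anchors. The three regimes correspond to $M$ being constant, of order $(\log T)/d'$, and of order $\rho^2$.

### 3.3 Comparison with Gradient Descent

Setting $t_k\equiv1$ in (2) gives the plain proximal gradient method. Its classical analysis [3, proof of Theorem 3.1] shows that

$$2\eta T(F(x_T)-F^*)+\sum_{k<T}k\|x_{k+1}-x_k\|^2\le D^2.$$

By Cauchy–Schwarz, the path from $x_1$ to $x_T$ has length at most $D\sqrt{1+\ln T}$. So the plain host needs at most $1+\rho\sqrt{1+\ln T}$ anchors. It takes more iterations, but this affects the bound only inside the logarithm.

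**Corollary 1.** *Let $C$ be a large absolute constant. Suppose $\eta=1/L$, $\rho\ge C$, $0<\delta\le LD^2/(C\rho^4)$ and $d\ge\log(LD^2/\delta)$. The worst-case number of anchors used before reaching $F-F^*\le\delta$ is*

$$\Theta\Big(\rho\log\frac{LD^2}\delta\Big)\ \text{ for the accelerated host,}\qquad O\Big(\rho\sqrt{\log\frac{LD^2}\delta}\Big)\ \text{ for the plain host.}$$

*Proof.* Both hosts reach accuracy $\delta$ within $O(LD^2/\delta)$ iterations, which gives the upper bounds. For the lower bound, apply Theorem 2(ii) with $T=\lfloor\sqrt{cLD^2/(2\delta)}\rfloor$. $\square$

## 4 Accelerated Sequential Coreset Framework and Applications

So far the host has used exact gradients. In the framework of [1], the objective changes at every anchor, and a coreset need not be accurate near $x^*$. We now show that the bounds survive both effects. Algorithm 1 builds each coreset on a ball of radius $2R$ to leave a margin. It also begins with $O(\rho)$ exact iterations, which is within the budget (4).

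> **Algorithm 1: Accelerated Sequential Coreset**
>
> **Input:** an instance of (1), a point $x_0$, and parameters $D,R,\eta,\epsilon,T$.
>
> Let $k_0=\lceil22\rho\rceil$. For $k=0,\dots,T-1$:
>
> 1. If $k<k_0$, perform (2) on the full data.
> 2. Otherwise:
>    - (a) if $k=k_0$ or $\|y_k-\beta\|\ge R$, set $\beta=y_k$ and build a local $\epsilon$-coreset $\tilde f$ on $\mathbb B(\beta,2R)$;
>    - (b) perform (2) with $\tilde f$ in place of $f$.

**Theorem 3.** *Under Assumption 1, let $H=\log T+A_TF^*/D^2$. There is an absolute constant $c>0$ such that, if $\epsilon\le c/(\rho H)$, then Algorithm 1 satisfies*

$$F(x_m)-F^*\le\frac{2D^2}{A_m}\le\frac{8D^2}{\eta m^2}\qquad(1\le m\le T),$$

*and the number of coresets it builds obeys (4). This holds for every choice of valid coresets.*

The proof is in Appendix B.

**Remark 2.** If $F^*>0$, taking $A_T$ of order $D^2/(\alpha F^*)$ gives a $(1+\alpha)$-approximation. The required precision $\epsilon$ is then of order $1/(\rho(\log T+1/\alpha))$. The construction in [1, Theorem 1] uses $O(n)$ loss evaluations and succeeds with probability $1-1/n$. With fresh samples at each anchor, the whole run succeeds with probability at least $1-\bar N/n$, where $\bar N$ is the bound in Theorem 3 on the number of coresets.

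**Ridge and Lasso regression.** The squared loss with an $\ell_2^2$ or $\ell_1$ penalty satisfies Assumption 1. The penalty is handled exactly by the proximal step, so only the data term is compressed.

**Logistic regression.** The logistic loss with either penalty also satisfies Assumption 1. Without a penalty, the theorem applies whenever the minimum is attained.

## 5 Conclusions and Future Work

Nesterov acceleration retains a uniform locality property, although it can need more anchors than gradient descent at the same accuracy. We have determined the worst-case number of anchors up to powers of $\log\rho$. The exact powers remain open, as does the answer in dimensions below $\log^3\rho$. Our proofs rely on convexity, so they do not cover the Gaussian mixture application of [1].

## Appendix A: Proof for Theorem 2

A *chain* is a sequence $p_0,\dots,p_K$ with two properties. All edges $p_j-p_{j-1}$ have the same length $s>0$. For each $j$, the perpendicular bisector of the $j$-th edge weakly separates $p_0,\dots,p_{j-1}$ from $p_j,\dots,p_K$.

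### A.1 Long Chains in Low Dimension

**Lemma 5.** *For all integers $E\ge1$ and $M\ge2$, there is a chain of unit vectors in dimension $O(E\log^3M)$ with $EM$ edges, edge length $s\ge1/(4\sqrt M)$, and nonnegative pairwise inner products.*

*Proof.* Let $\nu=\lceil50(\ln M)^2\ln(4M)\rceil$. Draw $\omega_1,\dots,\omega_\nu$ independently from the density $1/(\omega\ln M)$ on $[1,M]$, and put

$$S(t)=2\sin t+\frac{\ln M}\nu\sum_{i=1}^\nu\sin(\omega_it),\qquad Z=2+\frac{\ln M}\nu\sum_{i=1}^\nu\frac1{\omega_i}.$$

The sine integral $\operatorname{Si}(u)=\int_0^u\frac{\sin v}v\,dv$ satisfies $0.9\min\{u,1\}\le\operatorname{Si}(u)\le u$ for $u\ge0$. So for $t\in[0,1]$,

$$\mathbb E\,S(t)=2\sin t+\operatorname{Si}(Mt)-\operatorname{Si}(t)\ge0.9\min\{Mt,1\}.$$

Hence $Y_j=M\int_{(j-1)/M}^{j/M}S(t)\,dt$ has mean at least $0.45$ for $1\le j\le M$. Its random part is a sum of $\nu$ independent terms, each of absolute value at most $(\ln M)/\nu$. Hoeffding's inequality gives

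$$\Pr[Y_j<1/4]\le\exp\Big(-\frac{\nu}{50(\ln M)^2}\Big)\le\frac1{4M}.$$

Also $\mathbb E(Z-2)\le1$, so $\Pr[Z>4]\le1/2$. We can therefore fix frequencies with $Z\le4$ and all $Y_j\ge1/4$.

The function $\phi(t)=1-\frac18\int_0^tS$ is a convex combination of $1$, $\cos t$ and the $\cos(\omega_it)$. Use one coordinate for the constant and one planar rotation for each cosine. This gives unit vectors $u_0,\dots,u_M\in\mathbb R^{2\nu+3}$ with $\langle u_i,u_j\rangle=\phi(|i-j|/M)$. These inner products are at least $1-Z/4\ge0$, and they decrease with $|i-j|$. The squared edge length is $Y_1/(4M)\ge1/(16M)$.

Concatenate $E$ copies of this block. Each new copy starts at the last point $q$ of the preceding copy, and lies in the span of $q$ and of new orthogonal coordinates. Then $\langle p,p'\rangle=\langle p,q\rangle\langle q,p'\rangle$ whenever $p$ precedes a junction $q$ and $p'$ follows it. So $\langle p_i,p_j\rangle$ is nonnegative, and it does not increase when the interval $[i,j]$ is enlarged. For unit vectors, this is exactly the bisector property. $\square$

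### A.2 Steering the Host along a Chain

**Lemma 6.** *Let $p_0,\dots,p_K$ be a chain in $\mathbb R^{d-1}\subset\mathbb R^d$ with edge length $s$, and let $m_0\ge400$ be an integer. Put $p_{-1}=p_0-se_d$, and let $c_j=(p_{j-1}+p_j)/2$ for $0\le j\le K$.*

*There is a convex $f\ge0$ with 1-Lipschitz gradient and $f(p_K)=0$, and there are times $m_0<\dots<m_K\le2\cdot128^Km_0$, such that the host with $\eta=1$, $g=0$ and $x_0=p_{-1}$ satisfies*

$$\|x_{m_j}-c_j\|\le\frac s{16}\quad(0\le j\le K),\qquad f(x_m)\ge\frac{s^2}{4000\,m_K^2}\quad(m\le m_K).$$

*Proof.* By scaling, assume $s=1$. We first prescribe the trajectory and then build a function that produces it.

**The trajectory.** Put $m_{-1}=0$ and

$$v_j=p_j-p_{j-1},\qquad b_j=A_{m_j},\qquad W_j=b_j-b_{j-1}.$$

Note that $t_{m_j-1}=\sqrt{b_j}$ and $\sqrt{b_0}\ge200$. *Phase $j$* consists of the indices $m_{j-1}<m\le m_j$. In this phase, set

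$$z_m=p_{j-1}+\frac{A_m-b_{j-1}}{W_j}\,v_j,$$

and define $x_m$ by (3). With sums over $m_{j-1}\le k<m_j$, we have $\sum t_k(A_{k+1}-b_{j-1})=(W_j^2+\sum t_k^2)/2$. Therefore

$$b_jx_{m_j}=b_{j-1}x_{m_{j-1}}+W_j(c_j+\kappa_jv_j),\qquad\kappa_j=\frac{\sum t_k^2}{2W_j^2}\le\frac{\sqrt{b_j}}{2W_j}. \tag{9}$$

Let $P=10^{-3}$, and define the affine functions

$$\lambda_0(u)=\frac{\langle v_0,c_0-u\rangle+\kappa_0+P}{W_0},\qquad\lambda_j(u)=\frac{\langle v_j,c_j-u\rangle}{W_j}\quad(j\ge1).$$

The chain property and the choice of $p_{-1}$ give

$$\lambda_j(p_i)\ge0\ \ (i<j),\qquad\lambda_j(p_i)\le0\ \ (i\ge j),\qquad\lambda_j(p_j)\le-0.4/W_j. \tag{10}$$

We will compare these functions through

$$U_j(m)=A_m\lambda_j(x_m)=\sum_{k<m}t_k\lambda_j(z_{k+1}),\qquad P_j=U_j(m_j).$$

By (9), $P_0=P$, and $P_j=U_j(m_{j-1})-\kappa_j$ for $j\ge1$.

**The switching times.** For $j\ge1$, the number $Q_j=b_{j-1}\langle v_j,c_j-x_{m_{j-1}}\rangle$ is determined by the earlier phases. Let $m_j$ be the least $m$ with $A_m-b_{j-1}\ge Q_j/P_{j-1}$. Then

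$$P_{j-1}\Big(1-\frac{\sqrt{b_j}}{W_j}\Big)\le\frac{Q_j}{W_j}=U_j(m_{j-1})\le P_{j-1}. \tag{11}$$

We show by induction that

$$P/2\le P_j\le P,\qquad W_j\ge0.99\,b_j,\qquad\|x_{m_j}-c_j\|\le1/16. \tag{12}$$

This holds for $j=0$. Assume it holds up to $j-1$. The point $x_{m_{j-1}}$ is a convex combination of $p_{-1},\dots,p_{j-1}$, and by (9) the weight of $p_{j-1}$ is at least $0.49$. The function $\langle v_j,c_j-\cdot\rangle$ is nonnegative at these vertices and equals $1/2$ at $p_{j-1}$. Also $\|c_j-x_{m_{j-1}}\|\le2$. Thus $b_{j-1}/5\le Q_j\le2b_{j-1}$.

It follows that $W_j\ge200b_{j-1}$, so $W_j\ge0.99b_j$. By minimality, $b_j\le4A_{m_j-1}\le4\cdot4001\,b_{j-1}$. Hence

$$14\sqrt{b_{j-1}}\le\sqrt{b_j}\le128\sqrt{b_{j-1}}. \tag{13}$$

By (9) and (11), $0\le P_{j-1}-P_j\le(P+\frac12)\sqrt{b_j}/W_j\le1/\sqrt{b_j}$. Summing this with the help of (13), we get

$$0\le P_i-P_j\le\frac1{13\sqrt{b_i}}\qquad(0\le i\le j). \tag{14}$$

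In particular, $P_j\ge P-1/2600\ge P/2$. Finally, (9) gives $\|x_{m_j}-c_j\|\le2/201+1/400\le1/16$. This completes the induction. By (13), $m_K\le2\sqrt{b_K}\le2\cdot128^Km_0$.

**The largest affine function.** We claim that in phase $j$, the value $\lambda_j(x_m)$ is at least $P_j/b_j$ and at least every other $\lambda_i(x_m)$.

First let $j\ge1$. During phase $j$, the values $\lambda_j(z_m)$ decrease, so the increments of $U_j$ change sign at most once, from positive to negative. Hence

$$U_j(m)\ge\min\{U_j(m_{j-1}),U_j(m_j)\}=P_j.$$

It remains to show that $U_i(m)\le P_j$ for $i\ne j$.

- Let $i>j$. By (10), $U_i$ is nondecreasing up to time $m_{i-1}$. So $U_i(m)\le P_{i-1}\le P_j$, by (11) and (14).

- Let $i<j$. By (10), $U_i$ is nonincreasing after time $m_i$. The point $z_{m_i+1}$ lies in the first half of the edge $[p_i,p_{i+1}]$, because $t_{m_i}\le2\sqrt{b_i}\le W_{i+1}/2$. So $\lambda_i(z_{m_i+1})\le-0.2/b_i$. Using $t_{m_i}\ge\sqrt{b_i}$ and (14), we obtain
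$$U_i(m)\le U_i(m_i+1)\le P_i-\frac1{5\sqrt{b_i}}\le P_j.$$

For $0\le m\le m_0$, the point $x_m$ advances along $[p_{-1},p_0]$. There $\lambda_0$ decreases and all other $\lambda_i$ are constant. So it suffices to check $m=m_0$, where $U_i(m_0)\le P_{i-1}\le P_0=U_0(m_0)$. The claim is proved.

**The function.** Let $h=\max\{0,\lambda_0,\dots,\lambda_K\}$, and let $f$ be its Moreau envelope,

$$f(y)=\min_u\Big\{h(u)+\tfrac12\|u-y\|^2\Big\}.$$

Then $f$ is convex and nonnegative, its gradient is 1-Lipschitz, and $y-\nabla f(y)=\operatorname{prox}_h(y)$. By (10), $f(p_K)=0$.

Define $y_k$ as in (2). If $k+1$ lies in phase $j$, then (3) and the claim give

$$y_k-x_{k+1}=\frac{z_k-z_{k+1}}{t_k}=-\frac{v_j}{W_j}=\nabla\lambda_j\in\partial h(x_{k+1}).$$

Thus $x_{k+1}=y_k-\nabla f(y_k)$, and the prescribed trajectory is the run of the host. Finally, $h\ge\lambda_j$ implies that in phase $j$ (and at $m=0$ for $j=0$),

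$$f(x_m)\ge\lambda_j(x_m)-\frac1{2W_j^2}\ge\frac P{2b_j}-\frac1{b_j^2}\ge\frac P{4b_j}\ge\frac1{4000\,m_K^2}.\qquad\square$$

### A.3 Choosing the Parameters

By scaling, take $L=1$, $D=2$ and $R=2/\rho$. Let $2\le M\le\rho^2/160^2$. Apply Lemmas 5 and 6 with $K=EM$ and $m_0=\lceil22\rho\rceil$, and let every loss $f_i$ equal $f$. The dimension used is at most $C_1E\log^3M$ for an absolute constant $C_1$. Since the vertices have nonnegative inner products, $\|x_0-p_K\|^2=s^2+\|p_0-p_K\|^2\le4$. Also $s\ge1/(4\sqrt M)\ge20R$.

For $k\ge m_0$, Lemma 1 shows that $\|y_k-x_k\|$ and $\|x_{k+1}-y_k\|$ are at most $2D/t_k\le R/4$. So each anchor created after time $m_0$ is within $2R$ of the preceding anchor.

The bisector property gives $\|c_{j+1}-c_j\|=\|p_{j+1}-p_{j-1}\|/2\ge s/2$. Hence the anchors in use at times $m_j$ and $m_{j+1}$ are at distance at least

$$\frac s2-\frac s8-\frac R2-2R\ge\frac s4.$$

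At least $s/(8R)$ anchors are therefore created between these times, and

$$N(m_K)\ge\frac{Ks}{8R}\ge\frac{\rho E\sqrt M}{64}. \tag{15}$$

Let $K_*=\lfloor(\log T)/28\rfloor$. If $EM\le K_*$, then $m_K\le46\rho\,T^{1/4}\le T$, because $T\ge\rho^2$ and $\rho$ is large.

For (i), choose

$$E=\min\big\{\lfloor K_*/2\rfloor,\ \lfloor d'/C_1\rfloor\big\},\qquad M=\min\big\{\lfloor\rho^2/160^2\rfloor,\ \lfloor K_*/E\rfloor\big\}.$$

These values meet all the constraints when $C$ is large, and

$$E\sqrt M=\Omega\big(\min\{E\rho,\sqrt{EK_*}\}\big)=\Omega\big(\min\{\log T,\sqrt{d'\log T},d'\rho\}\big).$$

For (ii), choose $M=2$ and $E=\min\{\lfloor K_*/2\rfloor,\lfloor d/C_1\rfloor\}=\Omega(\log T)$. Then $s=\Omega(D)$, so Lemma 6 also gives the lower bound on the objective values. In both cases, (15) completes the proof. $\square$

## Appendix B: Proof for Theorem 3

Let $f^k$ be the data term used in iteration $k$, and let $F^k=f^k+g$. Form $\ell_k$ as in Lemma 1, with $f^k$ in place of $f$. Each $f^k$ is convex with an $L$-Lipschitz gradient, so (6) and (7) hold for $F^k$. Summing (7) gives

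$$A_m(F^{m-1}(x_m)-F^*)+\tfrac12\|z_m-u\|^2\le\tfrac12\|x_0-u\|^2+\sum_{k<m}a_k(\ell_k(u)-F^*)+J_m, \tag{16}$$

where $J_m=\sum_{0<k<m}A_k|F^k(x_k)-F^{k-1}(x_k)|$.

We prove by induction that

$$\|z_m-x^*\|\le2D,\qquad A_m(F(x_m)-F^*)\le2D^2. \tag{17}$$

For $m\le k_0$ this follows from Lemma 1. Let $k_0<m\le T$, and assume (17) for all smaller indices. For $k_0\le k<m$, we have

$$\|y_k-x_k\|\le\frac{4D}{t_k}\le\frac R2,\qquad\|x_k-y_{k-1}\|\le\frac{4D}{t_{k-1}}\le\frac R2. \tag{18}$$

Put $B_k=F^*+D^2/A_k$. Since $f\ge0$, smoothness gives $\|\nabla f\|^2\le2Lf$. Hence

$$f(y_k)\le2f(x_k)+L\|y_k-x_k\|^2\le20B_k.$$

Also $a_k/A_k\le2/k$, so $\sum_{k_0\le k<T}a_kB_k=O(HD^2)$.

**Errors in the affine functions.** Let $u\in\mathbb B(x^*,2D)$ and $\theta=1/(4\rho)$. The point $w=y_k+\theta(u-y_k)$ lies in the current coreset ball. By convexity,

$$f^k(y_k)+\theta\langle\nabla f^k(y_k),u-y_k\rangle\le f^k(w)\le(1+\epsilon)\big((1-\theta)f(y_k)+\theta f(u)\big).$$

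Subtract $(1-\theta)f^k(y_k)\ge(1-\theta)(1-\epsilon)f(y_k)$ and divide by $\theta$. Adding the part of $\ell_k$ that comes from $g$, we get $\ell_k(u)\le(1+\epsilon)F(u)+160\epsilon\rho B_k$. For $k<k_0$ we simply have $\ell_k\le F$. Therefore

$$\sum_{k<m}a_k\big(\ell_k(u)-F^*\big)_+\le2A_m(F(u)-F^*)+O(\epsilon\rho HD^2). \tag{19}$$

**Errors at the rebuilds.** A term of $J_m$ is nonzero only if a coreset is built at time $k$. By (18), both the old and the new objective are accurate at $x_k$. So the term is at most $4\epsilon(A_kF^*+D^2)$.

Again by (18), $\|y_k-y_{k-1}\|\le16D/k$. Each range $2^i\le k<2^{i+1}$ therefore contains $O(\rho)$ rebuilds. Summing over these ranges and using $A_k=\Theta(\eta k^2)$ gives

$$J_m=O(\epsilon\rho HD^2). \tag{20}$$

**The new iterate stays in the ball.** Let $k=m-1$. By (6), the inequality

$$F^k(w)+\frac{\|w-x_k\|^2}{2\eta}\le F^k(x_k)+\frac{\|y_k-x_k\|^2}{2\eta}$$

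holds at $w=x_{k+1}$. It also holds at $w=x_k$, and hence on the segment between them.

Suppose this segment contains a point $w$ at distance $R/2$ from $x_k$. By (18), both points lie in the coreset ball, so

$$F^k(x_k)-F^k(w)\le(1+\epsilon)F(x_k)-(1-\epsilon)F^*\le6D^2/A_k.$$

It follows that $R^2/8\le14D^2/t_{k-1}^2$, which contradicts $t_{k-1}>11\rho$. Thus $x_m$ lies in the coreset ball, and

$$F^{m-1}(x_m)-F^*\ge(1-\epsilon)(F(x_m)-F^*)-\epsilon F^*. \tag{21}$$

Now insert (19)–(21) into (16) with $u=x^*$. For small $c$,

$$(1-\epsilon)A_m(F(x_m)-F^*)+\tfrac12\|z_m-x^*\|^2\le\tfrac12D^2+O(\epsilon\rho HD^2)\le D^2.$$

This proves (17), and with it the stated rate. The estimates (19)–(21) now hold for all $1\le m\le T$.

**Counting the coresets.** Take $u=x_p$ with $m\le p\le T$. By (17) and (19), the positive terms of $\sum_{k<m}a_k(\ell_k(u)-F^*)$ add up to at most $5D^2$. By (16), (20) and (21), the whole sum is at least $-9D^2$. So the absolute values of its terms add up to at most $19D^2$.

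As in Lemma 1, the left side of (5) is then at most $38D^2\le6(3D)^2$. The run is therefore $3D$-regular, and the proof of Theorem 1 applies with $\Delta=3D$. $\square$
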